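# Sharp regression-accuracy thresholds for conditional independence tests with adaptive kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression-based conditional independence test applies HSIC to estimated residuals. Ren et al. proposed learning the HSIC kernels, and proved that the level is kept on $m$ test points when the regression error is $o(1/m)$. We determine how far this requirement can be relaxed. We assume a separate regression sample, a permutation threshold, fixed dimensions, bounded noise with bounded conditional densities of bounded variation, and kernels of joint effective dimension at most $m^2/\log m$. Under additive noise, the critical $L^2$ error is $m^{-1/4}$ for a fixed Gaussian kernel and $m^{-1/3}$ for importance-weighted kernels. It remains $m^{-1/3}$ for the class of all translation-invariant kernels. When both residuals have dimension at least two, learning a single bandwidth keeps the threshold at $m^{-1/4}$. If the noise law may depend on the conditioning variable, these exponents double. Below the threshold, every way of learning the kernel on held-out data is asymptotically valid. Above it, the worst-case Type I error tends to one. The criterion of Ren et al., maximized over a suitable finite grid, produces this failure. We also obtain the exact sample-size exponents for kernel ridge regression with its standard tuning.

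**Keywords:** Conditional independence test; Adaptive kernel; Type I error

## 1. Introduction

Conditional independence (CI) tests are the basic subroutine of constraint-based causal discovery. A regression-based CI test (RCIT) regresses $X$ and $Y$ on $Z$ and then tests the residuals for independence, usually with the Hilbert–Schmidt Independence Criterion (HSIC) [2, 3]. Ren et al. [1] increase its power by learning the HSIC kernels on held-out residuals. They learn either one Gaussian bandwidth or one importance weight per coordinate.

Estimated residuals, however, are usually dependent even under the null hypothesis, because both regression errors are functions of $Z$. A kernel trained to detect dependence may detect this dependence too. Theorem 6 of [1] excludes the problem by making the regression error $o(1/m)$. This takes $n\gg m^{2(\ell+p)/(\ell-1)}$ regression samples, where $\ell\in(1,2]$ and $p\in(0,1]$ describe smoothness and eigenvalue decay. The exponent always exceeds 4, yet Ren et al. report that $n=m$ works in their experiments.

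We find the exact requirement, which depends on what is learned. Table 1 shows it for two regressions of equal accuracy.

**Table 1.** Critical $L^2$ regression error, under the assumptions of Sec. 3.

| Kernel class | Additive noise | Noise law depends on $Z$ |
|---|---|---|
| Fixed Gaussian; one learned bandwidth in dimension $\ge2$ | $m^{-1/4}$ | $m^{-1/2}$ |
| One learned bandwidth in dimension 1; importance weights; all translation-invariant kernels | $m^{-1/3}$ | $m^{-2/3}$ |
| Unrestricted kernels (elementary benchmark) | $m^{-1/2}$ | $m^{-1}$ |

**Contributions.** Under those assumptions, we prove the following.

- We give matching validity and failure results for the classes in Table 1. Importance weights are strictly less tolerant of regression error than a fixed kernel, and no translation-invariant class has a worse exponent.
- We show that the threshold-corrected criterion of [1] selects a failing kernel from a suitable finite grid.
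- We find the exact sample-size exponents for kernel ridge regression with its standard tuning. With additive noise and importance weights, $n=m$ is valid if $\ell>2p$ and can fail completely if $\ell<2p$.

**Outline.** Sec. 2 discusses earlier work and Sec. 3 fixes the setting. Sec. 4 gives the examples and thresholds, and Sec. 5 converts them into sample sizes. Sec. 6 concludes. Proofs are in the Appendix.

## 2. Related work

For the covariance of residuals, Shah and Peters [4] showed that it suffices for the product of the two regression errors to be $o(m^{-1/2})$. The first entry of Table 1 is the expected analogue for a fixed kernel. Polo et al. [5] bound the Type I error of regression followed by an independence test, and note a double robustness property. Wornbard et al. [6] debias the HSIC between a residual and a covariate, for a fixed smooth kernel. The validity half of our benchmark row is a standard total variation argument; see, for example, [7].

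The closest work on kernel selection is by He et al. [8]. They find that selecting the kernel on $Z$ in the KCI test tends to inflate Type I error, and they bound the effect of errors in the conditional mean embeddings. We study the kernels on the residuals and obtain matching exponents. To our knowledge, the middle row of Table 1 and the separation between one bandwidth and importance weights are new.

Several of our tools are known. The signal-to-noise scaling of Gaussian HSIC at small bandwidths underlies the minimax theory in [9, 10]. Permutation moments of matrix statistics were computed by Mantel [11], and two-moment arguments for the power of permutation tests appear in [12]. Lindeberg replacement is combined with the Carbery–Wright inequality [13] in [14], and for kernel U-statistics in [15].

## 3. Preliminaries

### 3.1. Regression-based CI test

Let $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$, and put $\varepsilon=X-\mathbb E[X|Z]$ and $\eta=Y-\mathbb E[Y|Z]$. The regressions are fitted on a separate sample, on which we condition. Their errors are then fixed functions $a,b$, and the estimated residuals are
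$$U=\varepsilon+a(Z),\qquad V=\eta+b(Z).$$

From $m$ i.i.d. copies we compute $\mathrm{HSIC}_b=m^{-2}\operatorname{Tr}(K_cL_c)$, where $K_c,L_c$ are the doubly centered Gram matrices of kernels $k,l$. We recompute it after each of $B$ independent uniform permutations of the $V_i$. The test rejects if
$$\frac{1+\#\{\text{permuted values}\ge\text{observed value}\}}{B+1}\le\alpha .$$
Here $\alpha\in(0,1)$ is fixed, and $B$ may depend on $m$ subject to $\alpha(B+1)\ge1$.

### 3.2. Null hypotheses

Fix $d_x,d_y$ and a constant $M$ large enough to accommodate the examples of Sec. 4.1. We use the following assumptions.

(i) $X\perp\!\!\!\perp Y\mid Z$ and $\varepsilon\perp\!\!\!\perp\eta$.

(ii) $|\varepsilon|,|\eta|,|a(Z)|,|b(Z)|\le M$.

(iii) The conditional density $f_z$ of $\varepsilon$ given $Z=z$ satisfies $f_z\le M$ and $\|f_z(\cdot-t)-f_z\|_1\le M|t|$ for all $t$. The same holds for the conditional density $g_z$ of $\eta$.

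(iv) (Additive noise.) $f_z$ and $g_z$ do not depend on $z$.

Let $\mathcal G(\delta_x,\delta_y)$ consist of the laws and errors satisfying (i)–(iii) with $\|a\|_{L^2}\le\delta_x$ and $\|b\|_{L^2}\le\delta_y$. Let $\mathcal A(\delta_x,\delta_y)$ be the subclass that also satisfies (iv). Throughout, $\delta_x,\delta_y$ are positive and tend to zero as $m\to\infty$.

**Remark.** Assumption (iii) is not made in [1]. It replaces the Lipschitz condition on the kernels used there, which is not uniform as bandwidths shrink. It allows densities with jumps, such as uniform densities.

### 3.3. Kernel classes

A continuous, nonconstant, translation-invariant kernel has the form $k(u,u')=\int e^{i\langle\xi,u-u'\rangle}\Lambda(d\xi)$. For $j\in\mathbb Z^d$ let $Q_j=j+[-\frac12,\frac12)^d$, and define
$$\nu(d\xi)=\min(|\xi|^2,1)\Lambda(d\xi),\qquad \nu_j=\nu(Q_j),\qquad N(k)=\frac{(\sum_j\nu_j)^2}{\sum_j\nu_j^2}.$$
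We call $N(k)$ the effective dimension.

The importance-weighted kernels of [1] are $\exp(-\sum_j(u_j-u'_j)^2/\omega_j^2)$. If all $\omega_j\le1$, then $N(k)\asymp\prod_j\omega_j^{-1}$ (Appendix A). We impose
$$N(k)N(l)\le m^2/\log m.\tag{1}$$
For these kernels, (1) asks that on average at least of order $\log m$ pairs of points lie within one bandwidth of each other.

We assign an exponent $\gamma$ to each of four classes on $\mathbb R^d$.

| Class | $\gamma$ |
|---|---|
| Isotropic Gaussians with bandwidth at least a constant $\omega_0\in(0,1]$ | $2$ |
| All isotropic Gaussians | $2$ if $d\ge2$; $3/2$ if $d=1$ |
| All importance-weighted kernels | $3/2$ |
| All translation-invariant kernels as above | $3/2$ |

## 4. Type I error with learned kernels

### 4.1. Two examples

Let $\theta=\theta(Z)$ be a fair random sign, and let $e_1$ be the first coordinate vector. Let $\varepsilon$ and $\eta_0$ be uniform on $[-1,1]^{d_x}$ and $[-1,1]^{d_y}$, independent of each other and of $Z$. The errors below satisfy (ii), and remainders are measured in $L^2$.

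**Example A.** $\eta=\eta_0$, $\ a=\delta_x\theta e_1+o(\delta_x)$, and $b=\delta_y\theta e_1+o(\delta_y)$.

**Example G.** $\eta=(1+\theta/2)\eta_0$, $\ a=\delta_x\theta e_1+o(\delta_x)$, and $b=o(1)$.

Write $k_\omega$ for the importance-weighted kernel with bandwidth $\omega$ in the first coordinate and $1$ in the others.

For intuition, take Example A in dimension one, with $\delta_x=\delta_y=\delta$ and no remainders. The density of $(U,V)$ differs from the product of its marginals only on four squares of side $2\delta$, at the corners of the support. For $\delta\le\omega\le1$ the population HSIC is of order $\delta^4$, while the null fluctuation of $\mathrm{HSIC}_b$ is of order $\omega/m$. Shrinking the bandwidth therefore raises their ratio from $m\delta^4$ to $m\delta^3$.

In higher dimensions, importance weights can shrink only the bandwidth perpendicular to a face of the support. An isotropic kernel must shrink all of them, and this cancels the gain.

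### 4.2. Sharp thresholds

Choose classes for $k$ and $l$ from Sec. 3.3, with exponents $\gamma_x$ and $\gamma_y$. Let $\mathrm{Size}_m$ be the supremum of the rejection probability over the null class and over all kernel pairs from these classes that satisfy (1).

**Theorem 1 (Sharp thresholds).** *Put*
$$E_m=m\,\delta_x^{\gamma_x}\delta_y^{\gamma_y}\ \text{ for }\mathcal A(\delta_x,\delta_y),\qquad E_m=m\,(\delta_x^{\gamma_x}+\delta_y^{\gamma_y})\ \text{ for }\mathcal G(\delta_x,\delta_y).$$

*(a) If $E_m\to0$, then $\limsup_m\mathrm{Size}_m\le\alpha$.*

*(b) If $E_m\to\infty$, then $\mathrm{Size}_m\to1$.*

Part (a) is uniform over kernels. It therefore covers every rule that chooses an admissible pair from data independent of the test sample.

**Proposition 1 (Benchmark).** *If the supremum is instead taken over all pairs of bounded kernels, Theorem 1 holds with $\gamma_x=\gamma_y=1$. The kernels in part (b) can be taken uniformly bounded and uniformly Lipschitz.*

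**Analysis.** The proof of Theorem 6 in [1] uses independent true residuals and bounded Lipschitz kernels. By Proposition 1, its accuracy exponent cannot be improved uniformly in that generality. Theorem 1 gives the exact improvement for the kernels that [1] actually learns.

Part (a) does not follow from closeness of distributions. In Example A with $m^{-1/2}\ll\delta\ll m^{-1/3}$, Proposition 1 shows that the spurious dependence is detectable with probability tending to one. Even so, no translation-invariant pair satisfying (1) detects it.

### 4.3. The learning criterion finds a failing kernel

The criterion of [1, Eq. (17)] is
$$J=\frac{m\,\mathrm{HSIC}_b-\hat c_\alpha}{\hat\sigma}.$$
Here $\hat c_\alpha$ is the $(1-\alpha)$-quantile of the gamma law with mean and variance
$$\mathcal E_0=\frac{\operatorname{Tr}K_c\operatorname{Tr}L_c}{(m-1)^2},\qquad \mathcal V_0=\frac{2(m-4)(m-5)}{(m-1)^2(m-2)(m-3)}\sum_{i\ne j}(K_c)_{ij}^2(L_c)_{ij}^2 .$$
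By [1, Eqs. (10), (60)], $\hat\sigma^2$ equals $4/m^2$ times the empirical variance of the diagonal entries of $K_cL_c$.

**Theorem 2 (Failure of the learned test).** *Consider a list of boundedly many pairs of translation-invariant kernels, possibly depending on $m$, in which every kernel has effective dimension $o(m)$. Assume one of the following.*

- *The data follow Example A, and the list contains $(k_{\omega_x},k_{\omega_y})$ with $\omega_x\in[\delta_x,1]$, $\omega_y\in[\delta_y,1]$ and $m\delta_x^2\delta_y^2/\sqrt{\omega_x\omega_y}\to\infty$.*
- *The data follow Example G, and the list contains $(k_{\omega_x},k_1)$ with $\omega_x\in[\delta_x,1]$ and $m\delta_x^2/\sqrt{\omega_x}\to\infty$.*

*Choose the pair that maximizes $J$ on $m$ training residuals, and test on $m$ fresh residuals. Then the Type I error tends to one.*

**Remark.** The theorem concerns exact maximization of $J$ over a finite list. We do not prove failure for gradient iterations, or for the variant that adds a constant to $\hat\sigma^2$. Theorem 1(a) covers those procedures whenever their output satisfies (1).

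## 5. The regression sample size

Suppose each coordinate is fitted by kernel ridge regression on $n$ separate samples, with a fixed bounded kernel and ridge parameter $\lambda=n^{-1/(\ell+p)}$. Fix the law of $Z$. As in [1], assume that the kernel's eigenvalues satisfy $\lambda_j\le Cj^{-1/p}$. Assume also that the eigenbasis coefficients of each regression function satisfy $\sum_j\mu_j^2\lambda_j^{-\ell}\le C$.

By [16, Theorem 1], for bounded noise and uniformly over this ball, the $L^2$ error is $O_P(\delta_n)$, where
$$\delta_n=\lambda^{\ell/2}=n^{-\ell/(2(\ell+p))},$$
and the error in RKHS norm, hence in supremum norm, is $o_P(1)$.

**Theorem 3 (Sample-size exponents).** *Let both kernel classes have exponent $\gamma$, and impose (1). Let the noise satisfy (i)–(iii). Put*
$$r=\frac{\ell+p}{\gamma\ell}\ \text{ if (iv) is assumed},\qquad r=\frac{2(\ell+p)}{\gamma\ell}\ \text{ otherwise}.$$

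*(a) If $n/m^r\to\infty$, every rule that learns the kernels independently of the test sample has asymptotic level $\alpha$.*

*(b) If $n\to\infty$ and $n/m^r\to0$, there are a regression kernel, a sequence of null laws satisfying these assumptions, and admissible HSIC kernels for which the Type I error tends to one. The regression errors follow Example A or G with probability tending to one.*

**Analysis.** Consider $n=m$ with additive noise. A fixed Gaussian kernel is always valid, since $p<\ell$. Importance weights are valid if $\ell>2p$ and can fail if $\ell<2p$. Without (iv), $n=m$ can fail for every class.

For example, take $\ell=3/2$, $p=1$, $d_x=d_y=2$ and additive noise. The bound in [1] asks for $n\gg m^{10}$, while the exact exponent for importance weights is $10/9$. At $n=m$ we have $\delta_n=m^{-0.3}$, and every admissible rule for learning isotropic bandwidths is valid.

Now maximize $J$ over the 25 pairs $(k_{\omega_x},k_{\omega_y})$ with $\omega_x,\omega_y\in\{m^{-j/8}:0\le j\le4\}$. The choice $j=2$ meets the condition of Theorem 2. For the laws of Theorem 3(b), the Type I error then tends to one.

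## 6. Conclusion

Under the assumptions of Sec. 3, the regression accuracy needed by RCIT is governed by one exponent of the kernel class. Importance weights lower it from $2$ to $3/2$, which is also its value for all translation-invariant kernels together. We have not treated reuse of the regression sample, growing dimensions, or kernels that violate (1).

## Appendix A. Kernel estimates

In Appendices A–D, constants $c,C>0$ depend only on $M,d_x,d_y,\omega_0,\alpha$. Limits are taken along arbitrary sequences of laws and kernels, which gives uniformity.

Let $\mathbb B$ be the ball of radius $2M$. The density $f$ of $U$ is at most $M$ and is supported in $\mathbb B$. Let $U'$ be an independent copy of $U$, and define
$$\tilde k(u,u')=k(u,u')-\mathbb Ek(u,U)-\mathbb Ek(U,u')+\mathbb Ek(U,U').$$
Put $s^2=\mathbb E\tilde k(U,U')^2$, $\kappa=\tilde k/s$, and $\|\zeta\|_\kappa^2=\iint\kappa(u,u')\zeta(u)\zeta(u')\,du\,du'$. Norms of $\nu$ refer to the sequence $(\nu_j)$.

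For an importance-weighted kernel with all $\omega_j\le1$, the measure $\Lambda$ is Gaussian with variances $2/\omega_j^2$. Thus $\|\nu\|_1\asymp1$ and $\max_j\nu_j\le C\prod\omega_j$. A fixed fraction of $\nu$ lies in at most $C/\prod\omega_j$ cubes. Hence
$$\|\nu\|_2^2\asymp\prod\omega_j,\qquad N(k)\asymp\prod\omega_j^{-1}.\tag{2}$$

**Lemma 1.** *For every translation-invariant kernel and all $u,u'\in\mathbb B$:*

*(a) $s\asymp\|\nu\|_2$.*

*(b) $\int_{\mathbb B}\kappa(u,\cdot)^2\le C$ and $\kappa(u,u')^2\le CN(k)$.*

*(c) $\kappa(u,u)=c_k+D(u)$, where $\mathbb ED(U)=0$, $|D|\le C$ and $c_k^2\le CN(k)$.*

*(d) If $k$ belongs to a class with exponent $\gamma$ and $|t|\le M$, then $\|f_z(\cdot-t)-f_z\|_\kappa^2\le C|t|^\gamma$.*

**Proof.** We use the Plancherel–Pólya inequality: for $\psi$ supported in $\mathbb B$,
$$\sum_j\sup_{Q_j}|\hat\psi|^2\le C\|\psi\|_2^2.\tag{3}$$
To see it, write $\hat\psi$ as its convolution with the transform of a smooth cutoff, and apply Cauchy–Schwarz and Plancherel.

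Put $e_\xi(u)=(e^{i\langle\xi,u\rangle}-\hat f(\xi))/\min(|\xi|,1)$, where $\hat f(\xi)=\mathbb Ee^{i\langle\xi,U\rangle}$. Then $|e_\xi|\le C$ on $\mathbb B$, and
$$\tilde k(u,u')=\int e_\xi(u)\overline{e_\xi(u')}\,\nu(d\xi),\qquad s^2=\iint|\langle e_\xi,e_{\xi'}\rangle_{L^2(f)}|^2\,\nu(d\xi)\nu(d\xi').$$

Every one-dimensional projection of $U-U'$ has bounded density and bounded support. So with probability at least $1/2$, $\langle\xi,U-U'\rangle$ is at distance at least $c\min(|\xi|,1)$ from $2\pi\mathbb Z$. Since $1-|\hat f(\xi)|^2=\mathbb E[1-\cos\langle\xi,U-U'\rangle]$, we get $\|e_\xi\|_{L^2(f)}\ge c$.

Each $Q_j$ splits into at most $C$ pieces on which the functions $e_\xi$ are within any prescribed small constant of each other in supremum norm. For $j\ne0$, this holds because $e_\xi$ is Lipschitz in $\xi$. For $j=0$, it holds by Arzelà–Ascoli, because the $e_\xi$ are uniformly bounded and uniformly Lipschitz in $u$. Within a piece, the inner products have modulus at least $c$. Hence $s^2\ge c\sum\nu(\text{piece})^2\ge c\|\nu\|_2^2$.

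For real $\psi\in L^2(\mathbb B)$, the quantity $|\int e_\xi\psi|$ is at most $C\|\psi\|_2$ on $Q_0$. Elsewhere it is at most $2|\hat\psi(\xi)|+2|\hat f(\xi)|\|\psi\|_1$. By (3) and Cauchy–Schwarz,
$$\Big|\int\tilde k(u,\cdot)\psi\Big|\le C\|\nu\|_2\|\psi\|_2 .$$
Together with $|\tilde k|\le C\|\nu\|_1$, this proves (a) and (b).

Outside $Q_0$, the oscillation of $|e_\xi(u)|^2$ in $u$ is at most $C|\hat f(\xi)|$. By (3), the oscillation of $\tilde k(u,u)$ is then at most $C\|\nu\|_2$. This proves (c).

For (d), let $\zeta=f_z(\cdot-t)-f_z$. It has integral zero, so $s\|\zeta\|_\kappa^2=\int|\hat\zeta|^2d\Lambda$. We have $|\hat\zeta(\xi)|\le\min(|\xi||t|,\|\zeta\|_1)$, $\|\zeta\|_1\le M|t|$ and $\|\zeta\|_2^2\le M^2|t|$. By (3),
$$\int|\hat\zeta|^2d\Lambda\le C\nu_0|t|^2+4\|\zeta\|_1\sum_{j\ne0}\nu_j\sup_{Q_j}|\hat\zeta|\le C\|\nu\|_2|t|^{3/2}.$$
This settles $\gamma=3/2$.

Now let $k$ be an isotropic Gaussian with bandwidth $\omega$. If $\omega\ge\omega_0$, the integral is at most $C|t|^2\omega^{-2}$, and $\nu_0\ge c\omega^{-2}$. If $\omega\le1$, view $k$ as a function of $u-u'$. The integral is then at most
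$$\|\zeta\|_1\|k*\zeta\|_\infty\le M|t|\cdot M|t|\,\|\nabla k\|_1\le C|t|^2\omega^{d-1}.$$
Dividing by $s\asymp\omega^{d/2}$ gives at most $C|t|^2$ when $d\ge2$. □

Let $P$ be the law of $W=(U,V)$, and let $Q$ be the product of its marginals. Both have densities at most $M^2$. Define
$$h(w,w')=\kappa_x(u,u')\kappa_y(v,v'),\qquad \beta=\mathbb Eh(W,W')=\frac{\mathrm{HSIC}(U,V)}{s_xs_y},\qquad\tau=\|P-Q\|_1 .$$
Write $N_x=N(k)$ and $N_y=N(l)$.

**Lemma 2.** *On $\mathcal A$ we have $\tau\le C\delta_x\delta_y$, and on $\mathcal G$ we have $\tau\le C(\delta_x+\delta_y)$. In both cases $m\beta\le CE_m$.*

**Proof.** Let $\zeta=f_Z(\cdot-a(Z))-f_Z$ and $\zeta'=g_Z(\cdot-b(Z))-g_Z$. Let a tilde denote subtraction of the mean over $Z$. Assumption (i) gives $\mathbb E[\tilde f_Z\otimes\tilde g_Z]=0$, and therefore
$$P-Q=\mathbb E\big[\tilde\zeta\otimes\tilde\zeta'+\tilde\zeta\otimes\tilde g_Z+\tilde f_Z\otimes\tilde\zeta'\big].$$
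Under (iv), the last two terms vanish.

Since $\int h(w,\cdot)\,dQ=0$, we have $\beta=\|P-Q\|_h^2$. This seminorm and the $L^1$ norm are both multiplicative on tensor products. Lemma 1 gives $\mathbb E\|\tilde\zeta\|_{\kappa_x}^2\le C\delta_x^{\gamma_x}$ and $\|\tilde f_Z\|_{\kappa_x}\le C$. Assumption (iii) gives $\mathbb E\|\tilde\zeta\|_1^2\le C\delta_x^2$. The same bounds hold for $V$. The triangle and Cauchy–Schwarz inequalities finish the proof. □

In particular, $\tau\to0$ throughout.

## Appendix B. Expansion of the statistic

Let $K,L$ be the matrices with off-diagonal entries $\kappa_x(U_i,U_j)$ and $\kappa_y(V_i,V_j)$, and with zero diagonals. Put $L^\pi_{ij}=L_{\pi(i)\pi(j)}$ and $S(\pi)=m^{-1}\langle K,L^\pi\rangle$. Let $T(\pi)$ be $m\,\mathrm{HSIC}_b/(s_xs_y)$ on the permuted data, and let $\bar T$ be its average over all permutations. Below, $\pi$ is uniform.

We need three moment estimates.

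*Permutations.* For symmetric matrices with zero diagonal,
$$\mathbb E_\pi\langle A,A'^\pi\rangle^2\le Cm^{-2}[A][A'],\qquad[A]:=\|A\|_F^2+|A\mathbf 1|^2+(\mathbf 1^TA\mathbf 1)^2.\tag{4}$$
Indeed, expand the square according to whether the two index pairs share two, one or no indices. For each pattern, the sum of $A_{ij}A_{i'j'}$ is a fixed linear combination of the three terms of $[A]$, and the averaging factor is $O(m^{-2})$. If $A$ comes from a degenerate kernel with second moment $v$, then $\mathbb E[A]\le4m^2v$.

*Projections.* Lemma 1(b) gives $\sup_w\mathbb Eh(w,W)^2\le C$, under both $P$ and $Q$. Write $h(w,w')=\langle\Phi(w),\Phi(w')\rangle$ and $h_1(w)=\langle\Phi(w),\mathbb E\Phi(W)\rangle$. Since $\|\mathbb E\Phi\|^2=\beta$,
$$\mathbb Eh_1(W)^2\le\|\mathbb E\,\Phi\otimes\Phi\|_{\rm HS}\,\beta=(\mathbb Eh^2)^{1/2}\beta\le C\beta.\tag{5}$$

*Paths.* For distinct $i,j,j'$, call $K_{ij}L_{ij'}$ a path with center $i$ and ends $j,j'$. Its second moment is at most $C$. Its conditional mean given the ends is an integral against $P$ that vanishes against $Q$. By Cauchy–Schwarz and Lemma 1(b), the square of this mean is at most
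$$\tau\int\kappa_x(u,U_j)^2\kappa_y(v,V_{j'})^2\,d|P-Q|(u,v)\le C\tau .$$
The product of two paths has mean zero unless the ends of each occur in the other. This leaves two cases. If the paths use the same three indices, the mean is $O(1)$. If they have the same ends and different centers, the mean is $O(\tau)$.

**Lemma 3.** *We have*
$$T(\mathrm{id})-\bar T=(1-2/m)S(\mathrm{id})+o_P(1),\qquad T(\pi)-\bar T=S(\pi)+o_P(1).$$
*Moreover, $S(\mathrm{id})=(m-1)\beta+O_P(1+\sqrt{m\beta})$ and $S(\pi)=O_P(1)$.*

**Proof.** The last two claims follow from Hoeffding's variance formula with (5), and from (4).

Let $H$ be the centering matrix. By Lemma 1(c), the Gram matrix of $\kappa_x$ is $\bar K+c_kI$, where $\bar K=K+\operatorname{diag}(D_i)$. Thus $K_c/s_x=H\bar KH+c_kH$. Define $\bar L$ and $D_i'$ in the same way, and put $r=\bar K\mathbf 1$ and $r'=\bar L\mathbf 1$. Up to terms that do not depend on $\pi$,
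$$T(\pi)=S(\pi)+\frac1m\sum_iD_iD'_{\pi(i)}-\frac2{m^2}\sum_ir_ir'_{\pi(i)}.\tag{6}$$

A sum $\sum_ix_iy_{\pi(i)}$ has mean $m\bar x\bar y$ and variance at most $|x|^2|y|^2/(m-1)$. We have $\bar D=o_P(1)$, $\bar r=O_P(1)$ and $|r|^2=O_P(m^2)$, and likewise for the primed quantities. So the last two terms of (6) have conditional second moment $o_P(1)$. Also $\mathbb E_\pi S(\pi)=(\mathbf 1^TK\mathbf 1)(\mathbf 1^TL\mathbf 1)/(m^2(m-1))=o_P(1)$. This proves the expansion of $T(\pi)$.

At the identity, the second term of (6) is $O(\tau)+O_P(m^{-1/2})$. The sum $\sum_ir_ir_i'$ equals $mS(\mathrm{id})$, plus the sum of all paths, plus $O_P(m^{3/2})$ from the diagonals. The sum of all paths has second moment $O(m^3+m^4\tau)=o(m^4)$. □

**Lemma 4.** *If $m\beta\to\infty$, the rejection probability tends to one.*

**Proof.** By Lemma 3, $\mathbb P(T(\pi)\ge T(\mathrm{id}))=o(1)$. Acceptance requires at least $\lfloor\alpha(B+1)\rfloor\ge\alpha B/2$ such permutations. Apply Markov's inequality. □

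## Appendix C. Proofs of Theorem 1 and Proposition 1

### C.1. Proof of Theorem 1(a)

By Lemma 2, $m\beta\to0$.

**Step 1: coupling.** Construct i.i.d. triples $(U_i,V_i,V_i^*)$ with $(U_i,V_i^*)\sim Q$ and $\mathbb P(V_i\ne V_i^*)\le\tau$, by maximal coupling given $U_i$. Define $W^*,L^*,S^*$ using $V^*$.

The kernel $h(W,W')-h(W^*,W^{*\prime})$ has mean $\beta$, and its conditional mean given the first triple is $h_1(W)$. It vanishes unless one of the two points was changed, so its second moment is at most $C\tau$. By (5),
$$\mathbb E\big(S(\mathrm{id})-S^*(\mathrm{id})\big)^2\le C(m^2\beta^2+m\beta+\tau)\to0.$$

Since $V$ and $V^*$ have the same law, $L-L^*$ comes from a degenerate kernel, again with second moment at most $C\tau$. By (4), $S(\pi)-S^*(\pi)=o_P(1)$. Lemma 3 now gives
$$T(\mathrm{id})-T(\pi)=\Delta+o_P(1),\qquad\Delta:=S^*(\mathrm{id})-S^*(\pi).\tag{7}$$

**Step 2: anticoncentration.** We show that, for every $t>0$,
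$$\limsup_m\mathbb P(|\Delta|\le t)\le C\sqrt t.\tag{8}$$
We use the Carbery–Wright inequality [13]: a polynomial $q$ of degree at most two in Gaussian variables satisfies $\mathbb P(|q|\le t(\mathbb Eq^2)^{1/2})\le C\sqrt t$. The constant is dimension-free, so the bound extends to $L^2$ limits.

Put $A=L^*-L^{*\pi}$, which is independent of $(U_i)$. By Lemma 1(b), $m^{-2}\|L^*\|_F^2$ has mean tending to 1 and variance $O(1/m+N_y/m^2)=o(1)$. By (4), $\langle L^*,L^{*\pi}\rangle=O_P(m)$. Hence $m^{-2}\|A\|_F^2\to2$ in probability.

Condition on $A$. Write $\kappa_x(u,u')=\langle\phi(u),\phi(u')\rangle$, where $\phi(U)$ is centered and its covariance $\Gamma$ satisfies $\operatorname{Tr}\Gamma^2=1$. Then
$$\Delta=m^{-1}\sum_{i\ne j}A_{ij}\langle\phi(U_i),\phi(U_j)\rangle .$$
Replace the vectors $\phi(U_i)$ one at a time by independent centered Gaussian vectors with covariance $\Gamma$. If $x_1,\dots,x_m$ are the current vectors, the part of the statistic involving $x_i$ is $2Y_i/m$, where $Y_i=\sum_{j\ne i}A_{ij}\langle x_i,x_j\rangle$.

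For either type of vector, Lemma 1(b) and Gaussian moment formulas give $\mathbb E\langle x_i,\Gamma x_i\rangle^2\le C$ and $\mathbb E\langle x_i,x_j\rangle^4\le CN_x$. Conditioning on $x_i$, we obtain
$$\mathbb EY_i^2=\sum_jA_{ij}^2,\qquad\mathbb EY_i^4\le C\Big(\sum_jA_{ij}^2\Big)^2+CN_x\sum_jA_{ij}^4 .$$
Sum the second bound over $i$ and average over $A$. The result is $O(m^3+m^2N_xN_y)$, which is $o(m^4)$ by (1). Cauchy–Schwarz then gives $\sum_i\mathbb E|Y_i|^3=o_P(m^3)$.

The first two moments match at each replacement. By Taylor's formula, the conditional expectation of any function of $\Delta$ with bounded third derivative changes by $o_P(1)$ in total. The final Gaussian quadratic form has second moment $2m^{-2}\|A\|_F^2\to4$. Apply Carbery–Wright, using a smooth function between the indicators of $[-t,t]$ and $[-2t,2t]$. This proves (8).

**Step 3: p-values.** By (7) and (8), the indicators of $T(\pi)\ge T(\mathrm{id})$ and $S^*(\pi)\ge S^*(\mathrm{id})$ differ with probability $o(1)$. So the two permutation p-values differ by $o(1)$ in mean, whatever $B$ is. The p-value based on $S^*$ is exactly valid, because $U$ and $V^*$ are independent. □

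### C.2. Proof of Theorem 1(b)

**Lemma 5.** *Let $\omega_x\in[\delta_x,1]$, $\omega_y\in[\delta_y,1]$ and $F=k_{\omega_x}(\cdot,e_1)$. The following hold for large $m$.*

- *In Example A, with $G=k_{\omega_y}(\cdot,e_1)$, we have $\operatorname{Cov}(F(U),G(V))\ge c\delta_x\delta_y$. The pair $(k_{\omega_x},k_{\omega_y})$ has $\beta\ge c\delta_x^2\delta_y^2/\sqrt{\omega_x\omega_y}$.*
- *In Example G, with $G=k_1(\cdot,0)$, we have $|\operatorname{Cov}(F(U),G(V))|\ge c\delta_x$. The pair $(k_{\omega_x},k_1)$ has $\beta\ge c\delta_x^2/\sqrt{\omega_x}$.*

**Proof.** The function $\Psi(t)=\mathbb EF(\varepsilon+t)$ is $M$-Lipschitz by (iii). For $\delta=\delta_x\le1/2$,
$$\Psi(\delta e_1)-\Psi(-\delta e_1)=c'\Big(\int_{1-\delta}^{1+\delta}-\int_{-1-\delta}^{-1+\delta}\Big)e^{-(x-1)^2/\omega_x^2}\,dx\ge2c'\delta\,(e^{-1}-e^{-9/4}),$$
where $c'>0$ depends only on $d_x$. Hence, in $L^2$,
$$\mathbb E[F(U)|Z]=\text{const}+c_x\delta_x\theta+o(\delta_x),\qquad c_x\asymp1 .$$

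In Example A, the same expansion holds for $G$ with $\delta_y$. In Example G, $\mathbb E[G(V)|Z]=\text{const}-c''\theta+o(1)$ with $c''>0$, because $\mathbb Ee^{-t^2|\eta_0|^2}$ is strictly decreasing in $t>0$. Conditional independence gives the covariance bounds.

The functions $F,G$ have unit RKHS norm, so $\mathrm{HSIC}\ge\operatorname{Cov}(F(U),G(V))^2$. Finally, $s\asymp\sqrt\omega$ for $k_\omega$, by Lemma 1(a) and (2). □

For $\mathcal A$, take Example A without remainders. On each side choose $\omega=1$ if $\gamma=2$, and $\omega=\delta$ if $\gamma=3/2$. These kernels belong to the required classes, and Lemma 5 gives $m\beta\ge cE_m\to\infty$. Also $N_xN_y\le C/(\delta_x\delta_y)=o(m)$, so (1) holds. Apply Lemma 4.

For $\mathcal G$, assume by symmetry that $\delta_x^{\gamma_x}\ge\delta_y^{\gamma_y}$. Take Example G with no remainder and $b=0$, choose $\omega_x$ as above, and let $l=k_1$. The same argument applies. □

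### C.3. Proof of Proposition 1

The test is exactly valid under $Q$, so its rejection probability under $P$ is at most $\alpha+m\tau$. The bounds on $\tau$ in Lemma 2 give part (a).

For part (b), take the examples of C.2 and the functions $F,G$ of Lemma 5, with $\omega_x=\delta_x$ and $\omega_y=\delta_y$. Use the rank-one kernels $F\otimes F$ and $G\otimes G$. The statistic is proportional to the square of
$$\sum_i(F(U_i)-\bar F)(G(V_{\pi(i)})-\bar G).$$

Let $w=\delta_x\delta_y$ in Example A and $w=\delta_x$ in Example G. Then $\int_{\mathbb B}(F-\mathbb EF)^2\int_{\mathbb B}(G-\mathbb EG)^2\le Cw$. Since the densities are bounded, the sum equals $m\operatorname{Cov}(F,G)+O_P(\sqrt{mw})$ at the identity. It is $O_P(\sqrt{mw})$ at a uniform permutation. As $|\operatorname{Cov}(F,G)|\ge cw$ and $mw\to\infty$, we conclude as in Lemma 4.

Multiplying the kernels by $\delta_x$ and $\delta_y$ leaves the test unchanged and makes them uniformly Lipschitz. □

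## Appendix D. Proof of Theorem 2

Fix a sequence of candidates. We show that $J/\sqrt m\to\infty$ in probability if $m\beta\to\infty$, and that $J/\sqrt m=O_P(1)$ if $m\beta=O(1)$. Since $J$ is scale invariant, we may use the kernels $\kappa_x,\kappa_y$.

Lemma 1(b) and $N_x=o(m)$ give $\mathbb Er_i^4\le C(m^2+mN_x)\le Cm^2$. The same holds for $r_i'$.

**Numerator.** For $i\ne j$,
$$(K_c)_{ij}-K_{ij}=(\bar r-r_i-r_j-c_k)/m ,$$
which has fourth moment $O(m^{-2})$. Also $\mathbb EK_{ij}^2L_{ij}^2\le C$ and $\mathbb EK_{ij}^4\le CN_x$, and similarly for $L$. Hence $\mathcal V_0=O_P(1)$. Chebyshev's inequality for the gamma law gives $\hat c_\alpha=\mathcal E_0+O_P(1)$.

Since $\mathbb E_\pi L_c^\pi=H\operatorname{Tr}L_c/(m-1)$, we have $\bar T=(1-1/m)\mathcal E_0$. Moreover, $\mathcal E_0\le C\sqrt{N_xN_y}=o(m)$. By Lemma 3, the numerator of $J$ is
$$(1+o(1))\,m\beta+O_P(1+\sqrt{m\beta}).\tag{9}$$

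**Denominator.** Put $\rho_i=\sum_{j\ne i}h(W_i,W_j)$. Expanding $K_c=H\bar KH+c_kH$ and $L_c=H\bar LH+c_lH$ gives, up to a term independent of $i$,
$$\begin{aligned}(K_cL_c)_{ii}={}&\rho_i+D_iD_i'+c_k(D_i'-2r_i'/m)+c_l(D_i-2r_i/m)\\&+\frac{r_i\bar r'+r_i'\bar r-r_ir_i'-(\bar Kr')_i-(\bar Lr)_i}{m}.\end{aligned}$$

The entry $(\bar Kr')_i$ is a sum of paths with one end at $i$, plus terms with second moment $O(m^2)$. By the path estimate, its second moment is $O(m^2+m^3\tau)=o(m^3)$. The same holds for $(\bar Lr)_i$. Since $c_k,c_l=o(\sqrt m)$, every term after $\rho_i$ has root mean square $o_P(\sqrt m)$ over $i$. Therefore
$$\tfrac12\sqrt m\,\hat\sigma=\big(|\rho|^2/m^2-\bar\rho^2/m\big)^{1/2}+o_P(1),\qquad\bar\rho=S(\mathrm{id}).\tag{10}$$

By (5), $\mathbb E\rho_i^2\le C(m+m^2\beta)$, so (10) is $O_P(\sqrt{1+m\beta})$. With (9), this proves the claim when $m\beta\to\infty$.

**Candidates with $m\beta=O(1)$.** Now (9) and $\bar\rho$ are $O_P(1)$. It suffices to bound $|\rho|/m$ away from zero in probability.

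Let $I=\{1,\dots,\lfloor m/2\rfloor\}$ and condition on $(W_i)_{i\in I}$. The vector $y=(\rho_i/m)_{i\in I}$ is a constant plus $\sum_{j\notin I}x_j$, where the vectors
$$x_j=m^{-1}\big(h(W_i,W_j)-h_1(W_i)\big)_{i\in I}$$
are i.i.d. and centered. Let $\Sigma$ be the covariance of their sum.

We have $\mathbb Eh^2=1+O(\tau)$ and $\mathbb Eh_1^2\to0$, and the conditional second moments of $h$ are bounded. So $\operatorname{Tr}\Sigma\to1/4$ in probability. The unconditional mean of $\sum_j|x_j|^4$ is $O(1/m+N_xN_y/m^2)=o(1)$. By Cauchy–Schwarz, the conditional third moments satisfy $\sum_j\mathbb E|x_j|^3=o_P(1)$.

Let $\chi$ be an independent standard Gaussian vector in $\mathbb R^I$. By Carbery–Wright, $\chi^T\Sigma\chi\ge t\operatorname{Tr}\Sigma$ except with probability $C\sqrt t$. Given $\chi$, apply the Berry–Esseen theorem to $\langle\chi,y\rangle$. This yields $\mathbb P(|\langle\chi,y\rangle|\le t)\le C\sqrt t+o(1)$.

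If $|y|\le t$, then $|\langle\chi,y\rangle|\le t$ with conditional probability at least $2/3$. Thus $\mathbb P(|y|\le t)\le C\sqrt t+o(1)$, as required.

**Selection.** Every subsequence has a further subsequence along which $m\beta$ converges in $[0,\infty]$ for each candidate. By Lemma 5, at least one limit is infinite. With probability tending to one, $J$ is therefore maximized by a candidate with infinite limit. By Lemma 4, every such candidate rejects on the test sample with probability tending to one. □

## Appendix E. Proof of Theorem 3

With $\delta_x=\delta_y=\delta_n$ we have $E_m\asymp m/n^{1/r}$. For (a), apply Theorem 1(a) conditionally on the regression and training samples, with $\delta_n$ multiplied by a factor that diverges sufficiently slowly.

For (b), let $Z$ be uniform on $[0,1]$, and let $\theta_1,\theta_2,\dots$ be its binary digits coded as signs. Use the feature map $\varphi(Z)=(\sqrt{\lambda_j}\theta_j)_{j\ge1}$, where $\lambda_j=j^{-1/p}/\log^2(j+1)$. The resulting kernel is bounded and has eigenvalues $\lambda_j$.

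We have $\sum_{j>i}\lambda_j=o(i^{1-1/p})$. Splitting the following sum at $t\lambda^{-p}$ and letting $t\downarrow0$ gives
$$\mathcal N:=\sum_j\frac{\lambda_j}{\lambda_j+\lambda}=o(\lambda^{-p}).$$

Choose $j_n$ with $\lambda_{j_n}/\lambda\to1$, and put $\theta=\theta_{j_n}$. Let both regression functions equal $2\delta_n\theta e_1$, and take the noise from Example A or G. The source condition holds with a bounded constant. The error of the population ridge solution is
$$\frac{2\lambda}{\lambda_{j_n}+\lambda}\,\delta_n\theta e_1=(1+o(1))\,\delta_n\theta e_1 .$$

It remains to bound the sampling error, which we do for one coordinate, written $X$. Let $\Sigma$ and $\hat\Sigma$ be the population and empirical second-moment operators of $\varphi(Z)$, and put $\Sigma_\lambda=\Sigma+\lambda$. Let $w_\lambda$ and $\hat w$ be the corresponding ridge solutions. Then
$$\hat w-w_\lambda=(\hat\Sigma+\lambda)^{-1}v,\qquad v=\frac1n\sum_i\varphi(Z_i)\big(X_i-\langle w_\lambda,\varphi(Z_i)\rangle\big)-\lambda w_\lambda ,$$
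and $\mathbb Ev=0$. Since $\|\Sigma_\lambda^{-1/2}\varphi(Z)\|^2=\mathcal N$ identically and $p<\ell$,
$$\mathbb E\|\Sigma_\lambda^{-1/2}v\|^2\le\frac{C\mathcal N}n=o(\delta_n^2),\qquad\mathbb E\|\Sigma_\lambda^{-1/2}(\hat\Sigma-\Sigma)\Sigma_\lambda^{-1/2}\|_{\rm HS}^2\le\frac{\mathcal N^2}n\to0 .$$

Hence $\|\Sigma_\lambda^{1/2}(\hat w-w_\lambda)\|=o_P(\delta_n)$. The sampling error is thus $o_P(\delta_n)$ in $L^2$, and $o_P(\lambda^{-1/2}\delta_n)=o_P(1)$ in supremum norm. So on events of probability tending to one, the regression errors follow Example A or G with $\delta_x=\delta_y=\delta_n$. Choose the kernels as in C.2 and apply Lemmas 5 and 4. □
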